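# A Converse Theorem for Fast-Lipschitz Optimization on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast-Lipschitz (F-Lipschitz) problems are solved by an asynchronous iteration whose error at every node decays geometrically, at a rate independent of the network size. A converse is proved for families of regular problems. Their optimality equations are local on graphs of bounded degree, their Jacobians are bounded and Lipschitz, and the inverse Jacobian at a known operating point is bounded in some $\ell_p$ norm. Convexity is not assumed.

Suppose that some distributed algorithm solves such a family near the operating points, with geometrically decaying error at every node, uniformly in the network size. Then, in a box of size-independent radius around these points, the problems can be rewritten as F-Lipschitz problems with boundedly many variables per node. The contraction modulus can be taken arbitrarily close to the best rate of any algorithm, and this rate is given by a formula in the Jacobians. A necessary and sufficient qualifying property follows, of which diagonal dominance is the one-hop case. For smooth strongly convex problems with box constraints the result is global, with Lipschitz rather than differentiable constraints. Geometric decay cannot be weakened to stretched-exponential decay of any exponent below one.

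**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Distributed Optimization; Fast-Lipschitz Optimization; Asynchronous Computation; Locality; Sensitivity

## 1. INTRODUCTION

In a large sensor network, each node needs an accurate value of its own decision variable. The number of message exchanges should not grow with the network, and the computation should tolerate delays and rounding.

Fischione and Jönsson [1] identified a class of problems that meets these demands. An F-Lipschitz problem maximizes an increasing function subject to $y\preceq F(y)$, where $F$ is a max-norm contraction with suitable sign properties. Its optimum is the fixed point of $F$. The qualifying properties of [1], and the wider ones of [2, 3], are only sufficient. The conclusions of [1] ask whether additional variables could bring more general problems into the class, and whether the result would be competitive with Lagrangian methods.

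The closest work on general problems concerns locality. Rebeschini and Tatikonda [5] studied the decay of perturbations in network flow problems. Brown et al. [6] bounded the error of truncated subproblems for linearly constrained, strongly convex programs, with a constant proportional to the Euclidean norm of a network-wide residual. Shin, Anitescu and Zavala [7], extending [9], proved that in a regular nonlinear program the influence of one node on another decays exponentially with their distance. Such bounds can be summed over all nodes when the graph has polynomial growth (see [8], and [10] for the operator theory), but not on a general graph. These results give sufficient conditions. They do not determine which families are solvable at a size-independent rate, or what the best rate is.

This paper determines both, for geometric rates and for the regular families of Definition 3.1. We prove that the following properties are equivalent near the operating points:

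- some distributed algorithm converges geometrically at every node, uniformly in the network size;
- the solution has bounded sensitivity in the max norm;
- for some $r$, a combination of the equations within $r$ hops of each node is diagonally dominant, with a uniform margin;
- the problems become F-Lipschitz when boundedly many variables are added at each node.

The rates also agree. Synchronization, randomization and messages of unlimited length cannot improve on the infimum of the F-Lipschitz contraction moduli. The price is memory: the number of added variables is independent of the network size and of the accuracy, but it can be exponential in $r$.

The difficult implication is from the first property to the second. An algorithm only shows that distant data have a small absolute effect. A contraction needs this effect to be small relative to the perturbation, however tiny the perturbation is. We close the gap by raising the exponent $p$, step by step, for which the inverse Jacobian is bounded on $\ell_p$.

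Several tools are borrowed. The step in $p$ is a good-$\lambda$ argument [12], in the style of Caffarelli and Peral [13]. The exponential weights are those of Combes and Thomas [14]. The constructions use sparse approximate inverses [15], the doubling of variables from monotone systems theory [16], and McShane's extension [17]. The list of equivalences is analogous to that of Dobrushin and Shlosman for lattice spin systems [18].

Section 2 gives two motivating examples, and Section 3 develops the theory. Section 4 resolves the examples and treats box constraints. Section 5 concludes. The longer proofs are in the Appendix.

### 1.1 Notation

Graphs are finite and connected, with nodes $1,\dots,n$ and hop distance $d(i,j)$. We put $B_i(r)=\{j:d(i,j)\le r\}$, which is empty for $r<0$.

The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm and the induced matrix norm, so $\|A\|_\infty$ is the largest absolute row sum. Absolute values, squares, minima and the order $\preceq$ act entrywise on vectors, and $|A|=[|A_{jk}|]$. We write $\Phi'$ for the Jacobian of $\Phi$, $\mathbf e_i$ for the $i$-th unit vector, and $\mathbf 1$ for the vector of ones. A map $\Phi$ is *local* if $\Phi_i(x)$ depends only on the $x_j$ with $j\in B_i(1)$.

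## 2. MOTIVATING EXAMPLES

The two problems below show that the behavior of familiar algorithms is a poor guide to F-Lipschitz structure.

### 2.1 Recovery of a Filtered Field

Let $P$ be the adjacency matrix of a 4-regular graph, divided by 4. The nodes observe a field through the filter $A=(1.1I+P)^4$, and recover it by solving

$$\min_x\ \tfrac12x^TAx-b^Tx. \tag{2.1}$$

The condition number is bounded independently of $n$. Nevertheless, gradient and momentum methods with preset coefficients can need $\Omega(\log n)$ iterations before the worst-case error at the worst node decreases at all. We will see that (2.1) can still be rewritten as an F-Lipschitz problem with a modulus independent of $n$.

### 2.2 Aggregation with Saturating Relays

Consider a complete binary tree whose leaves have height 0. Let $k(j)$ be the height of node $j$, and let $\bar x_j$ be the average of the variables of its two children. Given increasing functions $g_k$, consider

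$$\max_x\ \mathbf 1^Tx\quad\text{s.t.}\quad x_j\le b_j+g_{k(j)}(\bar x_j), \tag{2.2}$$

where the last term is absent at the leaves. By induction on the height, the point that makes all constraints active dominates every feasible point.

For suitable smooth $g_k$, this problem is well conditioned and can be solved in $T$ rounds with error $\exp(-\Omega(T^{0.99}))$, whatever the size of the tree. We will see that no algorithm solves it at a size-independent geometric rate.

## 3. F-LIPSCHITZ LIFTS

We describe a problem by its optimality equations

$$\Phi(x)=b, \tag{3.1}$$

where node $i$ observes $b_i$ and must compute $x_i$. Thus $\Phi$ is the gradient in an unconstrained problem. It is the constraint map when, as in [1], all constraints are active.

A *system* consists of a graph, a local map $\Phi$, and an operating point $c\in\mathbb R^n$. We put $J=\Phi'(c)$ and $\mathscr D_\tau=\{x:\|x-c\|_\infty\le\tau\}$.

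**Definition 3.1 (Regular family).** *A family of systems, of arbitrary sizes, is regular if there are positive constants $\nu,\Lambda,M,K$ and an exponent $p_0\in[1,\infty]$ such that every member is continuously differentiable on $\mathscr D_1$ and satisfies*

$$|B_i(1)|\le\nu\ \ \forall i,\qquad \|J\|_\infty\le\Lambda, \tag{3.2a}$$

$$\|\Phi'(x)-\Phi'(x')\|_\infty\le M\|x-x'\|_\infty\quad\forall x,x'\in\mathscr D_1, \tag{3.2b}$$

$$\|J^{-1}\|_{p_0}\le K. \tag{3.2c}$$

For $p_0=2$, these are usual smoothness and conditioning assumptions. Note that $|B_i(r)|\le\nu^r$. We write $K_p=\sup\|J^{-1}\|_p$, the supremum being over the family.

Let $R(v)=\Phi(c+v)-\Phi(c)-Jv$. For $\|v\|_\infty,\|v'\|_\infty\le t\le1$, locality and (3.2b) give

$$|R_j(v)-R_j(v')|\le Mt\max_{k\in B_j(1)}|v_k-v'_k|,\qquad |R_j(v)|\le M\max_{k\in B_j(1)}v_k^2. \tag{3.3}$$

Hence, for every $p\in[1,\infty]$,

$$\|R(v)-R(v')\|_p\le\nu Mt\|v-v'\|_p,\qquad \|R(v)\|_p\le\nu M\|v^2\|_p. \tag{3.4}$$

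In particular, $\Phi$ is injective on $\mathscr D_\tau$ when $0<\tau\le\tau_0:=\min\{1,1/(2\nu MK)\}$. We always take $\tau$ in this range. The data $b\in\Phi(\mathscr D_\tau)$ are called *admissible*, and $x^*$ denotes the solution of (3.1) in $\mathscr D_\tau$.

**Definition 3.2 (Optimal error).** *A $T$-round algorithm produces at each node $i$ a random output $\hat x_i$. The law of $\hat x_i$ may depend on the system in any way, but depends on $b$ only through the $b_j$ with $j\in B_i(T)$. We put*

$$E_\tau(T)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\,|\hat x_i-x_i^*|,$$

*where the supremum is over systems, admissible data and nodes.*

This covers every method that exchanges messages between neighbors for $T$ rounds, with no limit on message length or computation [11].

**Definition 3.3 (F-Lipschitz lift).** *A lift on $\mathscr D_\tau$, of modulus $\alpha\in(0,1)$ and radius $r$, assigns to every system and every admissible $b$ a problem*

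$$\max_y\ \mathbf 1^Ty\quad\text{s.t.}\quad y\preceq F(y),\quad y\in\mathscr Y, \tag{3.5}$$

*with the following properties.*

1. *Node $i$ holds variables $y_{ij\sigma}$ for $j\in B_i(r)$ and $\sigma=\pm1$. The box $\mathscr Y$ is given by $y_{ij\sigma}\in\sigma\alpha^{d(i,j)}[c_j-\tau,c_j+\tau]$.*
2. *The constraints of node $i$ involve only its own variables and those of its neighbors. They are determined by the system and the data within distance $r$ of $i$.*
3. *The map $F$ is nondecreasing and $\alpha$-Lipschitz in the max norm on $\mathscr Y$.*
4. *The point $y^*_{ij\sigma}=\sigma\alpha^{d(i,j)}x_j^*$ satisfies $y^*=F(y^*)$.*

When $F$ is continuously differentiable, (3.5) satisfies the qualifying properties 1.a, 1.b and 2.a of [1, Definition 3.1].

Let $\tilde F$ be $F$ followed by projection onto $\mathscr Y$. Every feasible $y$ satisfies $y\preceq\tilde F(y)\preceq\tilde F^2(y)\preceq\cdots$, and this sequence tends to $y^*$. So $y^*$ is the unique optimum, and node $i$ reads off $x_i^*=y^*_{ii+}$.

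Since $\tilde F$ is a max-norm contraction, its iteration converges under total asynchrony [4]. Errors of size $q$ in each synchronous update leave an asymptotic error of at most $q/(1-\alpha)$ [1, Proposition 3.13]. Starting from the center of $\mathscr Y$, after $r$ rounds of setup, gives

$$E_\tau(T)\le\tau\alpha^{T-r},\qquad T\ge r. \tag{3.6}$$

### 3.1 Existence of Lifts

The qualifying property involves only the Jacobians. For $r\ge0$, let

$$\eta(r)=\sup\big\{|v_i|:\ \|v\|_\infty\le1,\ \ (Jv)_j=0\ \ \forall j\in B_i(r-1)\big\}, \tag{3.7}$$

where the supremum also runs over all systems and nodes $i$. Put

$$\rho_*=\inf_{r\ge1}\eta(r)^{1/r}\in[0,1].$$

For fixed $J$ and $i$, (3.7) is a linear program. Its dual minimizes $\|\mathbf e_i-J^Ta\|_1$ over vectors $a$ supported on $B_i(r-1)$. So $\eta(r)<1$ says that every node can combine nearby equations into one that is diagonally dominant, with a uniform margin. For $r=1$ this is the uniform version of condition (3.8c) of [1], up to the sign of the diagonal.

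The main result of the paper is the following.

**Theorem 3.4.** *For a regular family, the following are equivalent.*

*(a) $\liminf_{T\to\infty}E_\tau(T)^{1/T}<1$ for some $\tau$.*

*(b) $K_\infty<\infty$.*

*(c) $\eta(r)<1$ for some $r$.*

*(d) The family has an F-Lipschitz lift on $\mathscr D_\tau$ for some $\tau$.*

*Moreover, for every $\tau$,*

$$\liminf_{T\to\infty}E_\tau(T)^{1/T}\ge\rho_*. \tag{3.8}$$

*For every $\alpha\in(\rho_*,1)$, there are a $\tau$ and a lift on $\mathscr D_\tau$ of modulus $\alpha$, with $F$ continuously differentiable.*

PROOF. See Appendix A.4, which assembles the results of Sections 3.3–3.5. □

When the conditions hold, $\rho_*$ is therefore both the infimum of the rates of all distributed algorithms and the infimum of the moduli of all lifts. The box in (d) may be smaller than the box in (a), but its radius does not depend on $n$.

**Remark 3.5.** If every $\Phi$ is affine, the pairs $c\pm\tau v$ and inequality (3.13) below give $E_\tau(T)\ge\tau\eta(T+1)$. So either the family has a lift, or no algorithm with a bounded number of rounds improves on the trivial output $c$ in the worst case.

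### 3.2 Problems in Canonical Form

Consider a possibly nonconvex problem

$$\min_z\ g_0(z)-a^Tz\quad\text{s.t.}\quad g_k(z)\le h_k\ \ (k\in\mathcal I),\qquad g_k(z)=h_k\ \ (k\in\mathcal E).$$

Let $c$ be a nominal KKT pair with active set $\mathcal A\supseteq\mathcal E$. Put $x=(z,\lambda_{\mathcal A})$, $b=(a,h_{\mathcal A})$ and

$$\Phi(x)=\Big(\nabla g_0(z)+\sum_{k\in\mathcal A}\lambda_k\nabla g_k(z),\ \ (g_k(z))_{k\in\mathcal A}\Big).$$

Take one node per unknown, and join two nodes when the unknown of either appears in the equation of the other.

The family is regular if the degrees, the multipliers, the partial derivatives of orders one to three, and the Euclidean norm of the inverse KKT matrix are uniformly bounded. The last requirement is provided by uniform linear independence and second-order sufficiency conditions [7]. Suppose also that the multipliers of active inequalities and the slacks of inactive ones are bounded away from zero, and that each constraint involves boundedly many variables. Then, for small $\tau$, $x^*$ is a KKT pair of the perturbed problem.

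Theorem 3.4 decides whether this primal-dual pair can be computed at a size-independent geometric rate. It makes no claim of global optimality for nonconvex problems.

### 3.3 Convergence Speed

The rate $\rho_*$ is controlled by a condition number. Let $\kappa_p=\sup\big\||J|\big\|_p\|J^{-1}\|_p$.

**Proposition 3.6.** *Suppose that $\kappa_p<\infty$ and $\sqrt{(\kappa_p-1)/(\kappa_p+1)}<\lambda<1$. Then there is a constant $C$ such that*

$$\eta(r)\le C\lambda^r\sup|B_i(r)|^{1/p}\qquad\forall r.$$

*In particular, $\rho_*\le\sqrt{(\kappa_\infty-1)/(\kappa_\infty+1)}$ when $\kappa_\infty<\infty$. For every value of $\kappa_\infty$ in $(1,\infty)$, some regular family attains this bound.*

PROOF. See Appendix A.1. □

Every regular family has $\kappa_{p_0}\le\nu\Lambda K$. Hence every regular family with $\sup|B_i(r)|=e^{o(r)}$ satisfies (c) and has a lift. This includes sensors in the plane with bounded density and bounded link length, with no condition on signs or dominance.

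**Lemma 3.7.** *Under (3.2a) and (3.2c), the following hold.*

*(i) $\eta(r+s)\le\eta(r)\eta(s)$, and hence $\eta(r)^{1/r}\to\rho_*$.*

*(ii) $\rho_*<1$ if and only if $K_\infty<\infty$.*

*(iii) If $K_\infty<\infty$, then $\sum_{k:\,d(j,k)\ge m}|(J^{-1})_{jk}|\le K_\infty\eta(m)$ for all $j$ and $m$.*

PROOF. See Appendix A.2. □

### 3.4 Computation of the Optimal Solution

The lift is explicit. Each node solves one linear program in advance, and afterwards only evaluates nearby equations.

**Proposition 3.8.** *Consider a regular family, and let $\rho_*<\alpha<1$. For some $\tau$, there is a lift on $\mathscr D_\tau$ of modulus $\alpha$ with $F$ continuously differentiable.*

PROOF. By Lemma 3.7, we can choose $r\ge1$ and then $\tau$ so that

$$\Lambda K_\infty\eta(r)\le\tfrac12\alpha^{r+1},\qquad \nu MK_\infty\tau\le\tfrac12\alpha^{r+1}.$$

Node $i$ selects a vector $a$, supported on $B_i(r-1)$, with

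$$\|a\|_1\le K_\infty,\qquad \|\mathbf e_i-J^Ta\|_1\le\tfrac12\alpha^{r+1}.$$

These conditions involve only the rows of $J$ in $B_i(r-1)$. By Lemma 3.7(iii), they are met by the $i$-th row of $J^{-1}$ truncated to that set.

The function

$$U_i(x)=x_i-\sum_ja_j\big(\Phi_j(x)-b_j\big)$$

depends only on the coordinates in $B_i(r)$, and $U_i(x^*)=x_i^*$. On $\mathscr D_\tau$,

$$|\partial_kU_i|\le m_k:=|(\mathbf e_i-J^Ta)_k|+M\tau\sum_{j\in B_k(1)}|a_j|,\qquad \sum_km_k\le\alpha^{r+1}.$$

For $\xi=(\xi_+,\xi_-)$ with $\xi_{k\pm}\in\pm[c_k-\tau,c_k+\tau]$, $k\in B_i(r)$, define

$$H_{i\sigma}(\xi)=\sigma U_i\Big(\frac{\xi_+-\xi_-}2\Big)+\frac12\sum_km_k(\xi_{k+}+\xi_{k-}). \tag{3.9}$$

The partial derivatives $(m_k\pm\sigma\partial_kU_i)/2$ are nonnegative, and their sum is at most $\alpha^{r+1}$. Thus

$$H_{i\sigma}\text{ is nondecreasing and }\alpha^{r+1}\text{-Lipschitz},\qquad H_{i\sigma}(x^*,-x^*)=\sigma x_i^*. \tag{3.10}$$

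It remains to relay the arguments. For $j\in B_i(r)\setminus\{i\}$, let $i'$ be a neighbor of $i$ that is closer to $j$. Put

$$F_{ij\sigma}(y)=\alpha\,y_{i'j\sigma},\qquad F_{ii\sigma}(y)=H_{i\sigma}\big((\alpha^{-d(i,k)}y_{ik\omega})_{k\in B_i(r),\,\omega=\pm1}\big). \tag{3.11}$$

By (3.10), each component is nondecreasing and $\alpha$-Lipschitz, and $F(y^*)=y^*$. □

### 3.5 Sensitivity Analysis

We now turn to the converse direction. Define the influence of distant data by

$$\varepsilon_\tau(r)=\sup\big\{|x_i-x'_i|:\ x,x'\in\mathscr D_\tau,\ \ \Phi_j(x)=\Phi_j(x')\ \ \forall j\in B_i(r-1)\big\}, \tag{3.12}$$

with the supremum also over systems and nodes. It is nonincreasing in $r$. An $(r-1)$-round algorithm has the same output law at $i$ for the data $\Phi(x)$ and $\Phi(x')$. The triangle inequality therefore gives

$$\varepsilon_\tau(r)\le2E_\tau(r-1). \tag{3.13}$$

**Theorem 3.9.** *Consider a regular family with $p_0<\infty$, and fix $\tau$.*

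*(i) If $\varepsilon_\tau(r)\to0$, then $K_p<\infty$ for all $p=(3/2)^kp_0$, $k=0,1,2,\dots$*

*(ii) If $\liminf_{r\to\infty}\varepsilon_\tau(r)^{1/r}<1$, then $K_\infty<\infty$.*

PROOF. See Appendix A.3. □

Part (i) is of use by itself. Since $\|J^{-1}\|_\infty\le K_pn^{1/p}$, size-independent convergence at any speed forces the sensitivity to be $n^{o(1)}$. If the sensitivity grows like a power of $n$ along some sequence of systems, there is a fixed accuracy that no bounded number of rounds can reach.

### 3.6 Global Lifts

The restriction to a box can be removed when the conditioning is global. A *global lift* is as in Definition 3.3, except that every $b\in\mathbb R^n$ is admissible and $\mathscr Y$ is the whole space. Its map $F$ need not be differentiable.

**Theorem 3.10.** *Consider local bijections $\Phi:\mathbb R^n\to\mathbb R^n$, on graphs with $|B_i(1)|\le\nu$, such that*

$$\|\Phi(x)-\Phi(x')\|_\infty\le\Lambda\|x-x'\|_\infty,\qquad \|x-x'\|_{p_0}\le K\|\Phi(x)-\Phi(x')\|_{p_0}.$$

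*Define $\rho_*$ from the matrices $\Phi'(x)$, where for each $\Phi$ the point $x$ ranges over a full-measure set of points of differentiability. Then there is a global lift of every modulus $\alpha\in(\rho_*,1)$.*

PROOF. See Appendix A.5. □

Suppose that a regular family contains each of its maps at every operating point $c\in\mathbb R^n$. By Hadamard's theorem, a $C^1$ self-map of $\mathbb R^n$ with bounded inverse Jacobian is a diffeomorphism. So Theorem 3.10 applies, and conditions (a)–(d) are also equivalent to the existence of a global lift.

## 4. EXAMPLES OF APPLICATIONS

### 4.1 Recovery of a Filtered Field

Problem (2.1) has $\Phi(x)=Ax$, which is local once nodes within four hops are joined. Since $\|P\|_\infty=1$, we have $\|A^{-1}\|_\infty\le10^4$. By Lemma 3.7 and Theorem 3.10, there is a global lift with a modulus independent of $n$.

Gradient, heavy-ball, Nesterov and Chebyshev methods with preset coefficients have error $\pi(A)(x(0)-x^*)$ after $T$ steps. Here $\pi$ is a polynomial of degree at most $T$ with $\pi(0)=1$.

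**Proposition 4.1.** *If the 4-regular graph has girth greater than $8T$, then $\|\pi(A)\|_\infty\ge1$ for every such $\pi$.*

PROOF. The matrix $\pi(A)$ is a polynomial of degree at most $4T$ in $P$. Its absolute row sums are therefore the same as on the infinite 4-regular tree.

Assign levels $h$ on the tree so that each node has one neighbor on the level below and three on the level above. The vector $e^{\mathrm i\theta h}$ has entries of modulus one, and it is an eigenvector of $P$ with eigenvalue $z(\theta)=\cos\theta+\frac{\mathrm i}2\sin\theta$. So the row sums are at least $|\pi((1.1+z(\theta))^4)|$ for every $\theta$.

Since $\max_\theta(\frac12\sin\theta-\cos\theta)=\sqrt5/2>1.1$, the argument of $1.1+z(\theta)$ first reaches $45^\circ$ at some $\theta_0>0$. For $|\theta|\le\theta_0$, the points $(1.1+z(\theta))^4$ form a closed curve that winds once around 0. By the maximum principle, $|\pi|\ge|\pi(0)|=1$ somewhere on this curve. □

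There are 4-regular graphs of girth $\Omega(\log n)$. On them these methods need $\Omega(\log n)$ steps to make any worst-case progress, while the lift reduces the error by a factor $\epsilon$ in $O(\log(1/\epsilon))$ steps.

### 4.2 Aggregation with Saturating Relays

In (2.2), fix an integer $q>4$ and put

$$a_\ell=(q/4)^\ell,\qquad A_k=\sum_{\ell\ge1:\ q^\ell\mid k}a_\ell,\qquad g_k(u)=e^{1/3-2A_k}\tanh(e^{A_k}u)\quad(k\ge1).$$

Let $\Phi_j(x)=x_j-g_{k(j)}(\bar x_j)$, with $\Phi_j(x)=x_j$ at the leaves. Take $c=0$ and trees of all heights.

**Proposition 4.2.** *This family is regular and has no lift. Yet, with $\gamma=1-\log4/\log q$,*

$$E_\tau(T)\le3\exp\big(-\tfrac23(T/q)^\gamma\big),\qquad T\ge q.$$

PROOF. We have $|g_k''|\le e^{1/3}$ and $0\le g_k'\le g_k'(0)=e^{1/3-A_k}$. The rows of $I-J$ have disjoint supports, so $\|I-J\|_2\le e^{1/3}/\sqrt2<1$. Hence the family is regular with $p_0=2$.

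Since $\sum_{\ell\ge1}a_\ell q^{-\ell}=1/3$,

$$S(k):=\sum_{l=1}^k\log g_l'(0)=\sum_{\ell\ge1}a_\ell\big(k/q^\ell-\lfloor k/q^\ell\rfloor\big).$$

The matrix $J^{-1}$ maps the indicator of the leaves to the vector $(e^{S(k(j))})_j$. As $S(q^\ell-1)\ge a_\ell/2\to\infty$, we get $K_\infty=\infty$. By Theorem 3.4 there is no lift, and no algorithm with a size-independent geometric rate.

For the error bound, let node $i$ output $x_i$ for some $x$ that satisfies the equations in $B_i(T)$, chosen from those equations alone. Take $\ell$ with $q^\ell\le T<q^{\ell+1}$. Let $k$ be the height of $i$, and let $k_0$ be the largest multiple of $q^\ell$ not exceeding $k$.

If $k_0=0$, all descendants of $i$ lie in $B_i(T)$, and the output is exact. Otherwise, $x$ and $x^*$ differ by at most $2e^{1/3-2A_{k_0}}$ at the descendants of height $k_0$. On the way up to $i$, this difference is multiplied by at most $e^{S(k)-S(k_0)}$, and

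$$S(k)-S(k_0)\le\sum_{l\le\ell}a_l+\sum_{l>\ell}a_lq^{\ell-l}\le A_{k_0}+a_\ell/3.$$

Since $A_{k_0}\ge a_\ell=q^{\gamma\ell}\ge(T/q)^\gamma$, the bound follows. □

The exponent $\gamma$ is arbitrarily close to 1 for large $q$. So no stretched-exponential rate can replace the geometric rate in Theorem 3.4(a).

### 4.3 Strongly Convex Problems with Box Constraints

Consider a family of $C^2$ functions $f:\mathbb R^n\to\mathbb R$ with local gradients, on graphs with $|B_i(1)|\le\nu$. Assume that, with common constants, $\nabla^2f$ has eigenvalues at least $\mu>0$, satisfies $\|\nabla^2f\|_\infty\le\Lambda$, and is Lipschitz in the max norm. We study

$$\min_{x\in\mathscr B}\ f(x)-b^Tx \tag{4.1}$$

for all $b\in\mathbb R^n$ and all closed boxes $\mathscr B$ with side lengths in $[0,2]$. The active set is not known in advance.

Let $E(T)$ be the optimal $T$-round error over all these instances. Define $\rho_*$ from the matrices $\nabla^2f(x)D+I-D$, where $x\in\mathbb R^n$ and $D$ is diagonal with entries in $\{0,1\}$. Let $\Pi$ be the projection onto $\mathscr B$, and put

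$$\Phi(z)=\nabla f(\Pi z)+z-\Pi z. \tag{4.2}$$

**Corollary 4.3.** *Under these assumptions, $\lim_{T\to\infty}E(T)^{1/T}=\rho_*$. For every $\alpha\in(\rho_*,1)$, the equations $\Phi(z)=b$ have a global lift of modulus $\alpha$, and their solution $z^*$ gives the minimizer $\Pi z^*$ of (4.1).*

PROOF. See Appendix A.6. □

## 5. CONCLUSIONS AND FUTURE WORK

For regular families on bounded-degree graphs, F-Lipschitz structure with auxiliary variables is necessary and sufficient for size-independent geometric convergence at every node near the operating points. The F-Lipschitz iteration comes arbitrarily close to the optimal rate $\rho_*$. For the strongly convex problems of Section 4.3, both statements are global.

Two questions are left open. The lift uses up to $2\nu^r$ variables per node, and we do not know whether a number polynomial in $\nu$ and $\kappa_\infty$ suffices on general graphs. Also, when $\Phi$ is a KKT map, the theorem concerns the primal and dual variables together. A characterization for algorithms that compute only part of the solution would be of interest.

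## 6. REFERENCES

[1] C. Fischione and U. Jönsson, "Fast-Lipschitz optimization with wireless sensor networks applications," in *ACM/IEEE IPSN*, 2011.

[2] M. Jakobsson, C. Fischione, and P. C. Weeraddana, "Extensions of Fast-Lipschitz optimization," arXiv:1309.0462.

[3] M. Jakobsson and C. Fischione, "Optimality of radio power control via Fast-Lipschitz optimization," arXiv:1404.4947.

[4] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Athena Scientific, 1997.

[5] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[6] R. Brown, F. Rossi, K. Solovey, M. T. Wolf, and M. Pavone, "On local computation for optimization in multi-agent systems," arXiv:2002.12313.

[7] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067.

[8] N. Emirov, G. Song, and Q. Sun, "A divide-and-conquer algorithm for distributed optimization on networks," arXiv:2112.02197.

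[9] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[10] R. Tessera, "Left inverses of matrices with polynomial decay," *J. Funct. Anal.*, vol. 259, 2010.

[11] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[12] D. L. Burkholder and R. F. Gundy, "Extrapolation and interpolation of quasi-linear operators on martingales," *Acta Math.*, vol. 124, 1970.

[13] L. A. Caffarelli and I. Peral, "On $W^{1,p}$ estimates for elliptic equations in divergence form," *Comm. Pure Appl. Math.*, vol. 51, 1998.

[14] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[15] M. J. Grote and T. Huckle, "Parallel preconditioning with sparse approximate inverses," *SIAM J. Sci. Comput.*, vol. 18, 1997.

[16] J.-L. Gouzé and K. P. Hadeler, "Monotone flows and order intervals," *Nonlinear World*, vol. 1, 1994.

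[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[18] R. L. Dobrushin and S. B. Shlosman, "Completely analytical interactions: constructive description," *J. Stat. Phys.*, vol. 46, 1987.

## APPENDIX

### A.1 Proof of Proposition 3.6

Take $J$, $i$ and $v$ as in (3.7). Setting $v=0$ outside $B_i(r)$ preserves the constraints, so we may assume $\|v\|_p\le|B_i(r)|^{1/p}$. Let $W$ be diagonal with entries

$$w_j=\lambda^{\min\{d(i,j),\,r\}}. \tag{A.1}$$

For neighbors, $w_j/w_k\in[\lambda,\lambda^{-1}]$. Hence $WJW^{-1}=aJ+N$, with $|N|\preceq h|J|$ entrywise, where $a=(\lambda^{-1}+\lambda)/2$ and $h=(\lambda^{-1}-\lambda)/2$.

Since $Jv$ vanishes on $B_i(r-1)$, we have $WJv=\lambda^rJv$. Therefore $aWv=J^{-1}(\lambda^rJv-NWv)$, and

$$(a-h\kappa_p)\|Wv\|_p\le\kappa_p\lambda^r\|v\|_p.$$

The assumption on $\lambda$ is equivalent to $a>h\kappa_p$. Since $|v_i|\le\|Wv\|_p$, the bound follows.

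For sharpness, let $0<\beta<1$ and take $\Phi_j(x)=x_{j-1}-\beta x_{j+1}$ on all cycles. Then $\kappa_\infty=(1+\beta)/(1-\beta)$. On a cycle with more than $2r$ nodes, the vector with $v_j=\beta^{(r-j)/2}$ for $|j|\le r$, and zero elsewhere, shows that $\eta(r)\ge\beta^{r/2}$. So $\rho_*=\sqrt\beta$. □

### A.2 Proof of Lemma 3.7

(i) Suppose that $\|v\|_\infty\le1$ and that $Jv$ vanishes on $B_i(r+s-1)$. Then $|v_k|\le\eta(s)$ for every $k\in B_i(r)$. Truncating $v$ to $B_i(r)$ preserves the equations on $B_i(r-1)$, so $|v_i|\le\eta(r)\eta(s)$. The limit follows from Fekete's lemma.

(ii) If $K_\infty<\infty$, apply Proposition 3.6 with $p=\infty$.

Conversely, suppose that $\eta(r)<1$. Let $v=J^{-1}s$ with $\|s\|_\infty\le1$, and choose $i$ with $|v_i|=\|v\|_\infty$. Let $s'$ be the truncation of $s$ to $B_i(r-1)$. Then $v'=J^{-1}s'$ satisfies $\|v'\|_\infty\le C:=K\nu^{r/p_0}$. Applying (3.7) to $v-v'$ gives

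$$\|v\|_\infty\le C+\eta(r)(\|v\|_\infty+C).$$

Hence $K_\infty\le2C/(1-\eta(r))$.

(iii) Let $s_k$ be the sign of $(J^{-1})_{jk}$ if $d(j,k)\ge m$, and zero otherwise. Apply (3.7) at node $j$ to $J^{-1}s$, whose max norm is at most $K_\infty$. □

### A.3 Proof of Theorem 3.9

Two lemmas are needed. The first shows that uniformly small changes of the data cause uniformly small changes of the solution.

**Lemma A.1.** *Let $p<\infty$ and $K_p<\infty$. Suppose that $0<t\le\tau$, $\nu MK_pt\le1/2$ and $\varepsilon_\tau(r)\le t/2$. Put*

$$\delta=\frac{t}{8K_p\nu^{r/p}}.$$

*Then, for every system and every $s$ with $\|s\|_\infty\le\delta$, there is a $v$ with $\|v\|_\infty\le t$ and $Jv+R(v)=s$.*

PROOF. Let $[v]$ denote the entrywise projection of $v$ onto $[-t,t]$. By (3.4), the map $v\mapsto J^{-1}(s-R([v]))$ is a $\frac12$-contraction in $\ell_p$. Its fixed point $V(s)$ is continuous in $s$, and $\|V(s)\|_p\le2K_p\|s\|_p$. Whenever $\|V(s)\|_\infty\le t$, the projection is inactive, and $\Phi(c+V(s))=\Phi(c)+s$.

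Suppose that $\|V(s)\|_\infty>t$ for some $s$ with $\|s\|_\infty\le\delta$. Scaling $s$ down, we may assume instead that $\|V(s)\|_\infty=t=|V(s)_i|$ for some $i$. Let $s'$ be the truncation of $s$ to $B_i(r-1)$. Then

$$\|V(s')\|_\infty\le2K_p\nu^{r/p}\delta=t/4.$$

The points $c+V(s)$ and $c+V(s')$ lie in $\mathscr D_\tau$, and their images under $\Phi$ agree on $B_i(r-1)$. Hence $t\le t/4+\varepsilon_\tau(r)\le3t/4$, a contradiction. □

The second lemma transfers this bound on the nonlinear response to the linear response.

**Lemma A.2.** *Suppose that $\varepsilon_\tau(r)\to0$, $1\le p<\infty$ and $K_p<\infty$. Then $K_q<\infty$ for $q=3p/2$.*

PROOF. Choose $t\in(0,\tau]$ with $\nu MK_pt\le1/200$. Then choose $r$ and $\delta$ as in Lemma A.1. These numbers are the same for all systems.

Let $s$ be arbitrary and $u=J^{-1}s$. Write $s=s'+s''$, where $s''$ consists of the entries with $|s_j|>\delta$. Lemma A.1 gives a $v$ with $\|v\|_\infty\le t$ and $Jv+R(v)=s'$. Then

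$$z:=u-v=J^{-1}\big(R(v)+s''\big).$$

Entrywise, $|v|\le\min(|u|,t)+\min(|z|,t)$, so $v^2\le2\min(|u|,t)^2+2t|z|$. By (3.4),

$$\|z\|_p\le2\nu MK_p\big\|\min(|u|,t)^2\big\|_p+2\nu MK_pt\|z\|_p+K_p\|s''\|_p.$$

The middle term is at most $\frac12\|z\|_p$. Absorbing it and dividing by $t$ gives

$$\frac{\|z\|_p}t\le\frac1{50}\big\|\min(|u|/t,1)^2\big\|_p+\frac{2K_p}t\|s''\|_p.$$

If $|u_j|>2t$, then $|z_j|>t$. Using $(A+B)^p\le2^p(A^p+B^p)$, we obtain

$$\#\{j:|u_j|>2t\}\le25^{-p}\sum_j\min(|u_j|/t,1)^{2p}+(4K_p/t)^p\sum_{j:\,|s_j|>\delta}|s_j|^p.$$

This inequality involves only $s$ and its linear response $u$, and it holds for every $s$. Applying it to $(t/\theta)s$ gives, for every $\theta>0$,

$$\#\{j:|u_j|>2\theta\}\le25^{-p}\sum_j\min(|u_j|/\theta,1)^{2p}+(4K_p/\theta)^p\sum_{j:\,|s_j|>\theta\delta/t}|s_j|^p. \tag{A.2}$$

Multiply (A.2) by $q\theta^{q-1}$ and integrate over $(0,\infty)$. For $a\ge0$ and $q=3p/2$,

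$$\int_0^\infty q\theta^{q-1}\min(a/\theta,1)^{2p}\,d\theta=4a^q,\qquad \int_0^aq\theta^{q-1-p}\,d\theta=3a^{p/2}.$$

Therefore

$$2^{-q}\|u\|_q^q\le4\cdot25^{-p}\|u\|_q^q+3(4K_p)^p(t/\delta)^{p/2}\|s\|_q^q.$$

Since $4(2^{3/2}/25)^p<1/2$ for $p\ge1$, the first term on the right can be absorbed. We conclude that

$$K_q^q\le3\cdot2^{q+1}(4K_p)^p(t/\delta)^{p/2}<\infty.\qquad\square$$

We can now prove the theorem. Part (i) follows from Lemma A.2 by induction, starting from (3.2c).

For part (ii), there is a $\rho\in(0,1)$ with $\varepsilon_\tau(r)\le\rho^r$ for infinitely many $r$. Since $\varepsilon_\tau$ is nonincreasing, it tends to zero. By part (i), we can fix a finite $p$ with $K_p<\infty$ and $\nu^{1/p}\rho<1$.

Take one of these values of $r$, and put $t=2\rho^r$. If $r$ is large enough, the hypotheses of Lemma A.1 hold, and

$$\frac{Mt^2}{\delta}=16MK_p(\nu^{1/p}\rho)^r\le\frac12.$$

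Fix a system and let $\|s\|_\infty\le\delta$. Lemma A.1 gives $J^{-1}s=v+J^{-1}R(v)$, where $\|v\|_\infty\le t$ and, by (3.3), $\|R(v)\|_\infty\le Mt^2\le\delta/2$. Taking the supremum over $s$ gives

$$\delta\|J^{-1}\|_\infty\le t+\tfrac12\delta\|J^{-1}\|_\infty.$$

The norm is finite because the system is finite. Hence $\|J^{-1}\|_\infty\le2t/\delta$ for every system. □

### A.4 Proof of Theorem 3.4

Lemma 3.7(ii) gives (b)⇔(c). Proposition 3.8 gives (c)⇒(d), and also the last assertion of the theorem. Inequality (3.6) gives (d)⇒(a). Finally, (a)⇒(b) is immediate if $p_0=\infty$, and otherwise follows from (3.13) and Theorem 3.9(ii).

It remains to prove (3.8). It is trivial if $\rho_*=0$, and it follows from (a)⇒(c) if $\rho_*=1$. So let $0<\rho_*<\lambda<1$. By Lemma 3.7,

$$K_\infty\le\Gamma:=K_\infty\sum_{m\ge0}\eta(m)\lambda^{-m}<\infty.$$

Fix $r\ge1$. Since $\eta(r)\ge\rho_*^r$, there are a system, a node $i$ and a vector $v$ as in (3.7) with $|v_i|\ge\rho_*^r/2$. Let $\|u\|_w=\max_jw_j|u_j|$, with the weights (A.1). These satisfy $w_j\le\lambda^{-d(j,k)}w_k$. Lemma 3.7(iii) and (3.3) therefore give

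$$\|J^{-1}s\|_w\le\Gamma\|s\|_w,\qquad \|R(u)\|_w\le\frac M\lambda\|u\|_\infty\|u\|_w. \tag{A.3}$$

In particular, $\|v\|_w\le\Gamma\|Jv\|_w\le\Gamma\Lambda\lambda^r$.

Let $0<t\le t_0:=\min\{\tau/2,\lambda/(4M\Gamma)\}$. The continuous map $u\mapsto tv-J^{-1}R(u)$ sends the cube $\|u\|_\infty\le2t$ into itself, because $4K_\infty Mt^2\le t$. By Brouwer's theorem it has a fixed point $u$. Then $\Phi(c+u)=\Phi(c)+tJv$, which agrees with $\Phi(c)$ on $B_i(r-1)$. Thus $|u_i|\le\varepsilon_\tau(r)$.

By (A.3),

$$\|u-tv\|_w\le\frac{2M\Gamma t}{\lambda}\|u\|_w\le\frac12\|u\|_w.$$

It follows that $\|u\|_w\le2t\Gamma\Lambda\lambda^r$, and then that $|u_i-tv_i|\le Ct^2\lambda^r$, where $C=4M\Gamma^2\Lambda/\lambda$. Hence

$$\varepsilon_\tau(r)\ge\tfrac12t\rho_*^r-Ct^2\lambda^r.$$

Choose $t=t_1(\rho_*/\lambda)^r$ with $t_1=\min\{t_0,1/(4C)\}$. This gives

$$\varepsilon_\tau(r)\ge\frac{t_1}4\Big(\frac{\rho_*^2}{\lambda}\Big)^r\qquad\forall r\ge1.$$

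Apply (3.13), let $r\to\infty$, and then let $\lambda\downarrow\rho_*$. □

### A.5 Proof of Theorem 3.10

The Jacobians satisfy (3.2a) and (3.2c), so Lemma 3.7 applies to them. Choose $r\ge1$ with $\Lambda K_\infty\eta(r)\le\alpha^{r+1}$.

The map $\Psi=\Phi^{-1}$ is Lipschitz, and $\Phi$ sends null sets to null sets. By Rademacher's theorem and the chain rule, for almost every $b$ the matrix $\Psi'(b)$ is the inverse of one of the Jacobians that define $\rho_*$.

Let $s$ vanish on $B_i(r-1)$. By Lemma 3.7(iii), the derivative of $\Psi_i$ in the direction $s$ is at most $K_\infty\eta(r)\|s\|_\infty$ in absolute value, almost everywhere. Integrating along almost every line parallel to $s$, and using continuity, gives the same bound on $|\Psi_i(b+s)-\Psi_i(b)|$ for every $b$. Thus

$$\Phi(x)=\Phi(x')\text{ on }B_i(r-1)\quad\Longrightarrow\quad|x_i-x'_i|\le\alpha^{r+1}\|x-x'\|_\infty. \tag{A.4}$$

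Let $Z_i$ be the set of $z\in\mathbb R^{B_i(r)}$ with $\Phi_j(z)=b_j$ for all $j\in B_i(r-1)$. It is determined by local data, and it contains the restriction of $x^*$. Extending vectors by zero shows that the conclusion of (A.4) holds for any two elements of $Z_i$. Define

$$H_{i\sigma}(\xi)=\inf_{z\in Z_i}\Big\{\sigma z_i+\alpha^{r+1}\max_{k\in B_i(r),\ \omega=\pm1}(\xi_{k\omega}-\omega z_k)\Big\}.$$

At $\xi=(x^*,-x^*)$, the maximum equals $\max_{k\in B_i(r)}|x_k^*-z_k|$. By (A.4), every term of the infimum is then at least $\sigma x_i^*$, and the restriction of $x^*$ attains this value.

Each term is nondecreasing and $\alpha^{r+1}$-Lipschitz in $\xi$. So $H_{i\sigma}$ is finite everywhere and satisfies (3.10). Formula (3.11) now defines the global lift. □

### A.6 Proof of Corollary 4.3

By the optimality conditions of (4.1), $\Phi(z)=b$ holds exactly when $x=\Pi z$ is the minimizer and

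$$z=x+b-\nabla f(x). \tag{A.5}$$

The minimizer is $\mu^{-1}$-Lipschitz in $b$ in the Euclidean norm. Hence $\Phi$ is a local bijection that is $(1+\Lambda)$-Lipschitz in $\ell_\infty$, and its inverse is $(1+(1+\Lambda)/\mu)$-Lipschitz in $\ell_2$. Almost everywhere, its Jacobian has the form $\nabla^2f(x)D+I-D$. Theorem 3.10 therefore gives the global lift.

Substituting the center of $\mathscr B$ for $x$ in (A.5) gives a locally computable starting point within $1+\Lambda$ of $z^*$. So $E(T)=O(\alpha^T)$ for every $\alpha\in(\rho_*,1)$. Since also $E(T)\le1$, we get $\limsup_TE(T)^{1/T}\le\rho_*$.

For the lower bound, fix $f$, $c$ and $D$, and replace $\Pi z$ in (4.2) by $Dz+(I-D)c$. The resulting smooth maps, with operating points $c$, form a regular family with $p_0=2$. Their Jacobians at $c$ are exactly the matrices that define $\rho_*$.

Suppose that $z\in\mathscr D_\tau$ solves such a system with data $b$. Then $x=Dz+(I-D)c$ minimizes (4.1) over the box with sides $[c_j-1,c_j+1]$ where $D_{jj}=1$, and $\{c_j\}$ elsewhere. Moreover, (A.5) holds. An algorithm for (4.1) therefore yields $z$ in one more round, and

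$$E_\tau(T+1)\le(1+\nu\Lambda)E(T).$$

By (3.8), $\liminf_TE(T)^{1/T}\ge\rho_*$. □
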